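# Which Population Is Eliminated First? Dependence and Extinction in a Model of Humans and AI

Claude

*Autonomous unpublished manuscript*

## Abstract

In the evolutionary model of Lo and Zhao (2026), an AI population that relies entirely on human restoration cannot make human abundance converge to zero. We ask whether this protects a finite human population: if a population is eliminated when it falls below a small floor, which of the two falls first? We assume that selected alignment is too low for human survival and that AI outgrows humans between shocks. We also take restoration capacity to be a power of human abundance, and exposure to AI to be bounded with power tails. Under complete dependence, the populations cycle with an amplitude that converges, after rescaling, to a Bessel process of explicit dimension. Without a floor, humans spend asymptotically half of all generations below any fixed level. With a floor, AI is eliminated first with probability tending to one as the floor shrinks. When AI can partly restore itself, two explicit thresholds separate three regimes, and we determine the outcome everywhere except at the thresholds. In the middle regime, both orders of elimination occur at arbitrarily small floors. An increase in alignment that stops short of the level required for survival can move humans from the safe regime into this one.

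## 1 Introduction

> The fact is that our interests are inseparable from theirs, and theirs from ours.
>
> Samuel Butler, "Darwin among the Machines," 1863

Butler expected machines to spare the people who keep them running. Lo and Zhao (2026) give this expectation a mathematical form. In their model, AI systems suffer common shocks and need to be restored afterward. If only humans can restore them, harm to humans eventually becomes harm to AI, and human abundance cannot converge to zero. Lo and Zhao leave undetermined whether the populations then settle or keep fluctuating.

But is failing to converge to zero the same as surviving? A real population can fall below one individual only once. If both populations pass through ever deeper troughs, what matters is which of them reaches that level first. This paper asks how the order of elimination depends on AI autonomy and on alignment.

We study the case in which protection is needed: natural selection supplies less alignment than human survival requires, and AI outgrows humans when there are no shocks. For our quantitative results, restoration capacity is a power of human abundance, and the bounded effect of AI on humans approaches its limits at power rates. The specification that Lo and Zhao simulate under complete dependence meets all of these conditions.

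We first show that complete dependence does not produce stable coexistence. The logarithm of human abundance oscillates with an amplitude of order $\sqrt t$ after $t$ generations, and we find the limiting law of this amplitude. The troughs in log AI abundance are much deeper, of order $t$. At a small floor, AI is therefore eliminated first with high probability. Dependence protects humans in this model because it destroys the AI population.

We then allow AI to restore itself in part. Human abundance converges to zero whenever unaided AI declines more slowly than it makes humans decline. This includes cases in which AI cannot survive alone, so that both populations disappear. If unaided AI declines somewhat faster, the populations cycle forever, but humans are still eliminated first at a positive fraction of small floors, measured on a doubly logarithmic scale. They are safe at all sufficiently small floors only beyond a second threshold.

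More alignment makes this second threshold harder to meet. An AI population that harms humans more slowly enjoys their support for longer and builds a larger lead before that support fails. Better targeting of restoration can thus remove the protection that dependence would have given.

## 2 Related Literature

Three lines of research bear on these results.

**Human–AI Coexistence.** Lo and Zhao (2026) build on the binary-choice model of Brennan and Lo (2011). Their Proposition 5 covers AI with no autonomous restoration, and their Proposition 6 covers AI that outgrows humans unaided. Under our additional assumptions, we determine the dynamics in the first case and treat the range between the two. Chakraborty (2026) studies equilibria of human–AI mutualism, and Mohseni (2026) shows in a bargaining model how mutualism breaks down as AI capability grows.

**Random Predator–Prey Cycles.** Arnold, Horsthemke, and Stucki (1979) show that a Lotka–Volterra system perturbed by white noise has no stationary distribution. Takeuchi et al. (2006) and Hening and Strickler (2019) establish oscillation between zero and infinity under random switching. Our Theorem 1 is an analogue of these results. Parker and Kamenev (2009) and Gottesman and Meerson (2012) study extinction times and routes under demographic noise. Mutual extinction is known in ratio-dependent models (Kuang and Beretta, 1998). Cycles that grow geometrically in logarithmic coordinates are familiar from May and Leonard (1975) and Gaunersdorfer (1992).

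**Diffusion Limits.** We average an approximately conserved quantity over cycles, as Khasminskii and Klebaner (2001) do for the Lotka–Volterra system. Bessel limits for Markov chains go back to Lamperti (1962). The closest precedent is the simple harmonic urn of Crane et al. (2011), a rotating chain whose Bessel limit is also found through a renewal calculation. Here the jumps in relative abundance grow with the amplitude, and their overshoots contribute to the drift at leading order.

## 3 The Framework

Section 3.1 recalls the model in Section 7.2 of Lo and Zhao (2026). Section 3.2 adds our assumptions and defines elimination.

### 3.1 The two populations

A human generation contains $M$ AI generations, each of which independently suffers a shock with probability $p\in(0,1)$. The numbers $S_t$ of shocks in human generations $t=0,1,\dots$ are thus independent Binomial$(M,p)$ variables. When a share $f$ of AI activity is aligned, one AI generation multiplies the AI population by

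$$g_1=(1-s+rf)h_H+h_A\quad\text{in a shock},\qquad g_2=m(1-cf)\quad\text{otherwise}.$$

Here $m>0$ is the normal yield, $c\in(0,1)$ is the cost of alignment, $s\in(1/2,1]$ is the targeting accuracy, and $r=2s-1$. Autonomous restoration capacity is a constant $h_A\ge0$. Human restoration capacity $h_H$ is a positive, nondecreasing function of human abundance.

Let $N_{H,t}$ and $N_{A,t}$ be the two abundances, with arbitrary fixed positive initial values, and let $\nu_t=N_{A,t}/N_{H,t}$. AI adopts the growth-optimal share

$$f_t=\Big[\frac pc-\frac{1-p}{r}\Big(1-s+\frac{h_A}{h_H(N_{H,t})}\Big)\Big]_0^1,\tag{1}$$

where the brackets denote truncation to $[0,1]$. With $g_1$ and $g_2$ evaluated at $f_t$ and $h_H(N_{H,t})$,

$$\begin{aligned}\log N_{A,t+1}-\log N_{A,t}&=S_t\log g_1+(M-S_t)\log g_2,\\ \log N_{H,t+1}-\log N_{H,t}&=\gamma_H+\Lambda(\nu_t)\big[f_t\beta_+-(1-f_t)\beta_-\big].\end{aligned}\tag{2}$$

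The constants $\gamma_H,\beta_+,\beta_-$ are positive. The exposure $\Lambda$ is continuous and strictly increasing, with $\Lambda(0)=0$ and limit $\Lambda_\infty$.

### 3.2 Decline and elimination

Write $\bar f$ for the value of (1) at $h_A=0$, so that $f_t\le\bar f$ always. The share required for human survival is $f_{\rm req}=(\beta_--\gamma_H/\Lambda_\infty)/(\beta_++\beta_-)$.

**Assumption 1** (Insufficient alignment). *$\Lambda_\infty<\infty$, $\bar f<f_{\rm req}$, and $\ell\equiv M\log[m(1-c\bar f)]>\gamma_H$.*

The last inequality says that AI outgrows humans in a generation without shocks.

**Assumption 2** (Power laws). *For some $h,\alpha>0$, $h_H(N)=hN^\alpha$. For some $C,\eta>0$ and all $\nu>0$, $\Lambda(\nu)\le C\nu^\eta$ and $\Lambda_\infty-\Lambda(\nu)\le C\nu^{-\eta}$.*

Our results involve three rates of decline:

$$d\equiv\Lambda_\infty(\beta_++\beta_-)(f_{\rm req}-\bar f),\qquad d_0\equiv\Lambda_\infty\beta_--\gamma_H,\qquad d_A\equiv-M\big[p\log h_A+(1-p)\log m\big].$$

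At full exposure, humans decline at rate $d$ if the aligned share is $\bar f$, and at rate $d_0$ if it is zero. Assumption 1 gives $0<d\le d_0$. Self-directed AI without human help declines at rate $d_A$, which is negative if it can grow alone.

For a *floor* $\varepsilon>0$, the elimination times are

$$T_H\equiv\inf\{t:N_{H,t}<\varepsilon\},\qquad T_A\equiv\inf\{t:N_{A,t}<\varepsilon\}.$$

Both are defined on the process (2), which never reaches zero. If abundance is measured in units of $K$ individuals, the natural floor is $\varepsilon=1/K$, so small floors describe large populations. If $T_A<T_H$ and AI is removed at $T_A$, humans grow at rate $\gamma_H$ from then on.

Our running example uses the parameters of Figure 7(c) in Lo and Zhao (2026): $p=0.1$, $c=0.2$, $m=1.12$, $M=50$, $s=0.8$, $\gamma_H=0.2$, $\beta_+=2$, $\beta_-=1$, $\Lambda(\nu)=4\nu/(1+\nu)$, and $h_H(N)=N$. Both assumptions hold, with $\bar f=0.2$, $d=1.4$, and $d_0=3.8$.

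## 4 Complete Dependence

Throughout this section, $h_A=0$. Section 4.1 describes the dynamics without a floor, and Section 4.2 derives the order of elimination. All proofs are in Appendix B.

### 4.1 The law of the cycles

The first result does not need power laws, and it allows human capacity to saturate.

**Theorem 1** (No stable coexistence). *Let Assumption 1 hold with $h_A=0$. Suppose that $h_H(N)\to0$ as $N\to0$, that $x\mapsto\log h_H(e^x)$ is Lipschitz, and that $M[p\log g_1+(1-p)\log g_2]>\gamma_H$ at some human abundance.*

*(i) Almost surely, the fraction of the first $n$ generations in which $N_{H,t}$ lies in a given compact subset of $(0,\infty)$ tends to zero.*

*(ii) Almost surely, both abundances have lower limit $0$ and upper limit $\infty$.*

*(iii) The process has no stationary distribution on $(0,\infty)^2$.*

To measure the oscillations under Assumption 2, define the *amplitude*

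$$R_t\equiv\Big[(\log N_{H,t})^2+\frac{2}{\alpha pM}\max\{-\gamma_H\log\nu_t,\ d\log\nu_t\}\Big]^{1/2}.$$

This quantity is nearly constant over one large cycle, during which $\log N_{H,t}$ travels between $-R_t$ and $R_t$. Let

$$\delta\equiv3+\frac{6(1+\alpha pM)}{\alpha(1-p)},\qquad\sigma^2\equiv\frac{\gamma_Hd(1-p)}{3pM}.$$

Let $\mathcal B$ be a Bessel process of dimension $\delta$ started at zero, and put $\mathcal B_u^*=\max_{v\le u}\mathcal B_v$.

**Theorem 2** (Bessel law). *Let Assumptions 1 and 2 hold with $h_A=0$. As $n\to\infty$, the limits in (i) and (ii) hold jointly in distribution, as processes in $u\ge0$.*

*(i) $R_{\lfloor nu\rfloor}/\sqrt n\Rightarrow\sigma\mathcal B_u$.*

*(ii) The running minima satisfy*

$$\frac1{\sqrt n}\min_{t\le nu}\log N_{H,t}\Rightarrow-\sigma\mathcal B_u^*,\qquad\frac1n\min_{t\le nu}\log N_{A,t}\Rightarrow-\frac{\alpha d(1-p)}6(\mathcal B_u^*)^2.$$

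*(iii) For every $\varepsilon>0$, the fraction of the first $n$ generations in which $N_{H,t}<\varepsilon$ tends to $1/2$ in probability.*

The dimension in part (i) depends only on the shock process and the exponent $\alpha$. Alignment affects the scale $\sigma$ alone. In the running example, $\delta=43$, so the amplitude behaves like the distance from the origin of a Brownian motion in 43 dimensions.

Part (ii) separates the two populations. Humans decline at a bounded rate, whereas the log loss that a shock inflicts on AI grows with the depth of the human trough. A human trough of logarithmic depth $R$ lasts about $R$ generations and costs AI an amount of order $R^2$.

Part (iii) shows how weak a guarantee $N_{H,t}\not\to0$ is. It holds here even though humans are below any given level half of the time.

### 4.2 Elimination of AI

**Corollary 1** (AI is eliminated first). *Let Assumptions 1 and 2 hold with $h_A=0$, and let $\varepsilon\to0$.*

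*(i) $\Pr(T_A<T_H)\to1$.*

*(ii) $T_A/\log(1/\varepsilon)$ converges in distribution to $\dfrac{6}{\alpha d(1-p)}\inf\{u:\mathcal B_u=1\}$.*

*(iii) In probability,*

$$\frac{\min_{t\le T_A}\log N_{H,t}}{\sqrt{\log(1/\varepsilon)}}\to-\sqrt{\frac{2\gamma_H}{\alpha pM}}.$$

With populations of order $K$, coexistence thus lasts for a number of generations of order $\log K$. Humans pass through a bottleneck of $K^{1-o(1)}$ individuals and survive. More alignment lowers $d$ and postpones the elimination of AI, but to leading order it leaves the logarithmic depth of the bottleneck unchanged.

## 5 Partial Dependence

When $h_A>0$, the log loss from a shock is bounded. The troughs of the two populations then have comparable logarithmic depths, and the order of elimination depends on constants. For $d_A>d_0$, define

$$\theta\equiv\frac{\gamma_Hd_0}{d\,(d_A-d_0)},\qquad\rho\equiv\theta\Big(1+\frac{d_A}{\gamma_H}\Big).$$

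Since $d\le d_0$, we have $\rho>1$. We say that a set of floors has *density* $\pi$ if the fraction of $v\in[0,n]$ for which $\exp(-e^v)$ lies in the set tends to $\pi$ as $n\to\infty$.

**Theorem 3** (Order of elimination). *Let Assumptions 1 and 2 hold with $h_A>0$. The following hold almost surely.*

*(i) If $d_A<d_0$, then $t^{-1}\log N_{H,t}\to-d_0$, $t^{-1}\log N_{A,t}\to-d_A$, and $T_H<T_A$ for all sufficiently small $\varepsilon$.*

*(ii) If $d_A>d_0$, then both abundances have lower limit $0$ and upper limit $\infty$.*

*(iii) If $d_0<d_A<d_0(1+\gamma_H/d)$, then the floors with $T_H<T_A$ have density $\log\theta/\log\rho\in(0,1)$, and those with $T_A<T_H$ have the complementary density.*

*(iv) If $d_A>d_0(1+\gamma_H/d)$, then $T_A<T_H$ for all sufficiently small $\varepsilon$.*

Parts (i) and (ii) locate the threshold for $N_{H,t}\to0$. Lo and Zhao obtain this outcome when $d_A<-\gamma_H$. Under our assumptions, it extends to all $d_A<d_0$ and fails for $d_A>d_0$. When $0<d_A<d_0$, AI cannot live without humans and eliminates them nevertheless.

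Parts (iii) and (iv) come from the shape of the cycles. An AI trough of logarithmic depth $Y$ is followed by a human trough of depth about $\theta Y$, and then by an AI trough of depth about $\rho Y$. If $\theta<1$, AI has already visited every level that humans reach. If $\theta>1$, humans are the first to reach the levels between $Y$ and $\theta Y$. Table 1 collects the outcomes.

**Table 1.** Outcomes at small floors under Assumptions 1 and 2. The ranges of $h_A$ are rounded values for the running example, in which the condition of Lo and Zhao is $h_A>0.375$.

| Condition | Range of $h_A$ | Eliminated first |
|---|---|---|
| $h_A=0$ | $0$ | AI, with probability tending to one |
| $d_0(1+\gamma_H/d)<d_A<\infty$ | $(0,\ 0.151)$ | AI |
| $d_0<d_A<d_0(1+\gamma_H/d)$ | $(0.151,\ 0.169)$ | Either, depending on the floor |
| $0<d_A<d_0$ | $(0.169,\ 0.361)$ | Humans, followed by AI |
| $d_A<0$ | $(0.361,\ \infty)$ | Humans, while AI grows |

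Of the three rates of decline, only $d$ depends on targeting. This has an unexpected consequence.

**Corollary 2** (Partial alignment can remove protection). *Let Assumption 2 hold with $h_A>0$ and $d_A>d_0$, and vary $s$ within the range in which Assumption 1 holds. The density of floors at which humans are eliminated first is nondecreasing in $s$. It is strictly increasing in $\bar f$ wherever it is positive, and it tends to one if $\bar f\uparrow f_{\rm req}$ within that range.*

Alignment slows the decline of humans while they are numerous, which prolongs the period of abundant restoration. Once humans become scarce, (1) gives no alignment at all. They then face a larger AI population that takes longer to subside. The effect resembles the paradox of enrichment of Rosenzweig (1971).

In the running example with $h_A=0.14$, an accuracy of $s=0.80$ gives $\theta\approx0.58$, and humans survive at every sufficiently small floor. Raising $s$ to $0.85$ raises $\bar f$ from $0.20$ to $0.307$, just short of $f_{\rm req}\approx0.317$. Then $\theta\approx7.1$, and humans are eliminated first at a set of floors of density about $0.38$.

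## 6 Discussion and Conclusion

### 6.1 Limitations

The boundary cases $d_A=d_0$ and $\theta=1$ are not settled by Theorem 3, although the density in the second case is zero. The results on floors are limits for a fixed initial state, and we give no error bounds at a particular population size. A floor is also only a substitute for a model of individual births and deaths.

We retain the assumption that AI adjusts at once to its growth-optimal share, and humans have no carrying capacity. Finally, power capacity is unbounded, so shocks benefit AI when humans are very numerous. Only Theorem 1 covers capacity that saturates.

### 6.2 Conclusion

Under our assumptions, dependence cannot replace sufficient alignment as a basis for coexistence. What it can do is decide which population is lost. For humans to be safe at all small floors, it is not enough that AI would die without them. AI must die faster than it can make humans decline, by a margin that widens as alignment approaches the required share from below.

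## Appendix A. AI Use Disclosure

This paper, including its proofs, was written by an AI system. The numerical values are evaluations of the stated formulas. No simulations were run.

## Appendix B. Lemmas and Proofs

Write $a=\gamma_H$, $k=pM$, $x=\log N_H$, $z=\log N_A$, and $y=z-x$. Let $\Delta$ denote a one-step increment, and let $\mathcal F_t$ be generated by $S_0,\dots,S_{t-1}$. The letters $C$ and $\kappa$ denote positive constants that may change between lines.

### B.1 Lemmas

In this subsection the hypotheses of Theorem 1 hold. Since $1-s+r\bar f>0$, the function $q(x)=\log(g_1/g_2)$ is finite, nondecreasing, and Lipschitz. Equation (2) becomes

$$\Delta x=\phi(y),\qquad\Delta y=Sq(x)+\ell-\phi(y),$$

where $\phi$ is continuous and strictly decreasing from $a$ to $-d$. The mean AI growth rate $\psi=kq+\ell$ runs from $-\infty$ to a limit greater than $a$.

Let $\Psi$ and $V$ be the primitives of $\psi$ and $-\phi$ with minimum zero. Both are convex and tend to infinity in both directions. Define the *energy* $H=\Psi(x)+V(y)$. With $\phi_t=\phi(y_t)$, substitution gives

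$$\Delta H_t=\phi_t^2+G_t+D_t-\phi_t\,q(x_t)(S_t-k),\tag{B.1}$$

where $G_t=\Delta\Psi(x_t)-\psi(x_t)\Delta x_t$ and $D_t=\Delta V(y_t)+\phi_t\Delta y_t$. Convexity gives $G_t\ge0$ and $0\le D_t\le|\Delta\phi_t||\Delta y_t|$. Because $\psi$ is Lipschitz and monotone, $\psi^2\le C\Psi$. Therefore

$$|\Delta H|\le C\sqrt{1+H}.\tag{B.2}$$

**Lemma B.1** (Time at low energy). *For every $A>0$, the fraction of $t<n$ with $H_t\le A$ tends to zero almost surely.*

*Proof.* When $S_t=0$, $D_t$ is a continuous function $D^0(y_t)$. It is positive because $V$ is strictly convex and $\ell>\phi$. By (B.1),

$$\mathbb E[\Delta H_t\mid\mathcal F_t]\ge\phi(y_t)^2+(1-p)^MD^0(y_t)\ge\kappa.$$

The bound is uniform because $\phi^2$ has positive limits at $\pm\infty$.

For $\epsilon>0$, define $F$ by $F(0)=0$ and $F'(w)=\big[1-\epsilon\log\frac{1+w}{1+A}\big]_0^1$. Then $F$ is bounded and nondecreasing, $F'=1$ on $[0,A]$, and $|F''(w)|\le\epsilon/(1+w)$ almost everywhere. Taylor's formula and (B.2) give

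$$\mathbb E[\Delta F(H_t)\mid\mathcal F_t]\ge\kappa\mathbf 1\{H_t\le A\}-C\epsilon,$$

with $C$ independent of $\epsilon$. Since $F$ is bounded, the martingale strong law makes the time average of the left side tend to zero. The fraction in the lemma thus has upper limit at most $C\epsilon/\kappa$. Let $\epsilon\to0$. ∎

The remaining lemmas also use Assumption 2. Shifting $x$ and $z$ by the same constant, we may take $q(x)=\alpha x$. This changes $R_t$ by a bounded amount and affects none of the limits. Now $G_t=\alpha k\phi_t^2/2$. Put $V_0(y)=\max\{-ay,dy\}$, and let $\phi_0$ equal $a$ for $y<0$ and $-d$ for $y\ge0$. Then

$$|\phi(y)-\phi_0(y)|\le Ce^{-\eta|y|},\qquad V=V_0+O(1),\qquad H=\tfrac12\alpha kR^2+O(1+R).\tag{B.3}$$

Let $\Gamma$ be the closed curve $\hat x^2+2V_0(\hat y)/(\alpha k)=1$. The *reference motion* on $\Gamma$ is given by $\hat x'=\phi_0(\hat y)$ and $\hat y'=\alpha k\hat x$. In it, $\hat x$ rises from $-1$ to $1$ at speed $a$ and returns at speed $d$. Its period is $P=2(1/a+1/d)$.

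**Lemma B.2** (Shape of a cycle). *Fix $J,\epsilon>0$, and start from any state of sufficiently large amplitude $R$. With probability at least $1-2e^{-\kappa R}$, for all $t\le JR$ the point $(x_t/R,y_t/R^2)$ is within $\epsilon$ of the reference motion at time $t/R$ with the same initial point. Here $\kappa$ depends on $J$ and $\epsilon$.*

*Proof.* For $\zeta>0$, Hoeffding's maximal inequality shows that

$$\max_{t\le JR}\Big|\sum_{j<t}(S_j-k)\Big|\le\zeta R\tag{B.4}$$

fails with probability at most $2e^{-\kappa\zeta^2R}$. It suffices to show that, along any sequence of paths satisfying (B.4) with $R\to\infty$ and $\zeta\to0$, every limit of the rescaled paths is a reference motion.

The interpolated rescaled paths are uniformly Lipschitz, since $|\Delta x|\le C$ and $|\Delta y|\le CR$. Summation by parts gives $\sum_{j<t}(S_j-k)x_j=O(\zeta R^2)$. Any limit therefore satisfies $\hat y'=\alpha k\hat x$, and it satisfies $\hat x'=\phi_0(\hat y)$ wherever $\hat y\ne0$. It starts on $\Gamma$ and remains there while $\hat y\neq0$. It thus meets $\hat y=0$ with $\hat x=\pm1$, where $\hat y'\ne0$, and crosses at once. This determines the path. ∎

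The term $D_t$ is large only near the turning points of a cycle. The next lemma bounds its sum, and the following one finds its contribution at a turning point.

**Lemma B.3** (Moment bounds). *For $i=1,2$, $n\ge1$, and every initial state, $\mathbb E\big[(\sum_{t<n}D_t)^i\big]\le C(|x_0|+n)^i$. For a fixed initial state, $\mathbb E\max_{t\le n}H_t=O(n)$.*

*Proof.* Let $Z=1+|x|\mathbf 1\{|y|\le2\alpha M|x|\}$. If $|y|>2\alpha M|x|$, then $y+\alpha Sx$ has the sign of $y$ and $|\Delta y|\le|y|/2+C$. By (B.3), $D=(\phi-\phi_0)(y)\Delta y+O(1)=O(1)$ in that case. Otherwise $D\le C(1+|x|)$. Hence $D_t\le CZ_t$.

Let $\chi(x,y)$ be $y\operatorname{sgn}x$ truncated to $[-3\alpha M|x|,3\alpha M|x|]$. This function is Lipschitz on the plane. Replacing $y$ by $y+\alpha Sx$ never lowers it, and raises it by $\alpha S|x|$ when $|y|\le2\alpha M|x|$. Thus $\mathbb E[\Delta\chi_t\mid\mathcal F_t]\ge\alpha kZ_t-C$. Summing, and using $|\chi|\le C|x|$ and $|\Delta x|\le C$, gives

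$$\mathbb E\Big[\sum_{j=t}^{n-1}Z_j\,\Big|\,\mathcal F_t\Big]\le C(|x_0|+n)\qquad(t<n).$$

This proves the case $i=1$. The case $i=2$ follows from $(\sum_tZ_t)^2\le2\sum_tZ_t\sum_{j\ge t}Z_j$.

By (B.1), we now have $\mathbb EH_n=O(n)$. The martingale obtained by summing the last term of (B.1) then has second moment $O(n^2)$. The other terms are nonnegative, so Doob's inequality completes the proof. ∎

**Lemma B.4** (Overshoot at a turning point). *Let $R\to\infty$, and let $(x_0/R,y_0/R^2)$ tend to one of the two points at which the reference motion enters $\{|\hat x|\ge1/2\}$. Put $n=\lfloor PR/4\rfloor$. Then*

$$R^{-1}\sum_{t<n}D_t\Rightarrow\alpha(a+d)\,\mathcal O,$$

*where, with probability $i\Pr(S=i)/k$, the variable $\mathcal O$ is uniform on $(0,i)$. In particular, $\mathbb E\mathcal O=\mathbb ES^2/(2k)=(1-p+k)/2$.*

*Proof.* We treat the point with $\hat x=1/2$ and $\hat y<0$. The other case follows by changing the signs of $x$ and $y$, since the argument does not use the sign of $\ell$.

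*Comparison with an independent sum.* Set

$$\tilde x_t=x_0+at,\qquad\tilde y_t=y_0+\sum_{j<t}(\alpha S_j\tilde x_j+\ell-a),\qquad W_t=\frac{\tilde y_t}{\alpha R}.$$

Let $\tau$ be the first time that $y_t>-\sqrt R$, capped at $n$. By (B.3), $|y_t-\tilde y_t|\le CR^2e^{-\eta\sqrt R}=o(1)$ for $t\le\tau$.

There is a deterministic $t_0=R/(2a)+o(R)$ with $\mathbb EW_{t_0}=O(1)$. Fix $K$, and consider the window $|t-t_0|\le K\sqrt R$. Uniformly in this window, $\tilde x_t/R\to1$, $\mathbb EW_t=k(t-t_0)+o(\sqrt R)$, and $\operatorname{Var}W_t\sim v^2R$ for a constant $v>0$.

*A local limit.* The weights $\tilde x_j/R$, $j<t$, asymptotically fill $[1/2,1]$ with spacing $a/R$. For every $\Theta>0$, Riemann sums therefore give, for large $R$ and $|\omega|\le\Theta$,

$$|\mathbb Ee^{\mathrm i\omega W_t}|=\prod_{j<t}\Big[1-4p(1-p)\sin^2\frac{\omega\tilde x_j}{2R}\Big]^{M/2}\le e^{-\kappa_\Theta R\omega^2}.$$

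We now use the Fourier method for nonlattice local limits (Stone, 1965). Let $\varphi$ be the standard normal density, and let $g$ be continuous and integrable with compactly supported Fourier transform. Inversion, the central limit theorem, and dominated convergence yield

$$v\sqrt R\;\mathbb Eg(W_t)=\varphi\Big(\frac{k(t-t_0)}{v\sqrt R}\Big)\int g+o(1),$$

uniformly in the window. The indicator of a bounded interval $I$ lies between two such functions whose integrals are arbitrarily close (Vaaler, 1985). The formula therefore also holds for $g=\mathbf 1_I$. Summing it gives

$$\lim_{K\to\infty}\lim_{R\to\infty}\sum_{|t-t_0|\le K\sqrt R}\Pr(W_t\in I)=\frac{|I|}k.\tag{B.5}$$

*The crossing step.* Let $\Omega_R$ be the event that, up to time $n$, $x_t\ge R/3$ and no run of generations with $S_t=0$ is longer than $R^{1/4}$. By Lemma B.2 and a union bound, $\Pr(\Omega_R^c)\le CRe^{-\kappa R^{1/4}}$. On $\Omega_R$, a step with a shock raises $y$ and $\tilde y$ by at least $\kappa R$, and any other step lowers them by at most $C$. Neither can thus fall more than $CR^{1/4}$ below an earlier value.

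Fix $i\in\{1,\dots,M\}$ and a compact interval $I\subset(-i,0)$. For $t$ in the window, the event $\Omega_R\cap\{W_t\in I,\ S_t=i\}$ implies $\tilde y_j\le-\kappa R$ for all $j\le t$ and $\tilde y_{t+1}\ge\kappa R$. It therefore implies $\tau=t+1$, so these events are disjoint. Since $S_t$ is independent of $W_t$, (B.5) gives

$$\liminf_{R\to\infty}\Pr(S_{\tau-1}=i,\ W_{\tau-1}\in I)\ge\Pr(S=i)\,|I|/k.$$

These lower bounds have total mass $\sum_ii\Pr(S=i)/k=1$, so they identify the limiting joint law. Hence $y_\tau/(\alpha R)\Rightarrow\mathcal O$.

With probability tending to one, it follows that $y_t\le-\sqrt R$ before $\tau$ and $y_t\ge\sqrt R$ from $\tau$ to $n$. By (B.3), the crossing step then has $D_{\tau-1}=(a+d)y_\tau+O(1)$. Every other step has $D_t\le CRe^{-\eta\sqrt R}$. ∎

**Lemma B.5** (Time averages). *Fix $L\in\mathbb R$. For each pair below, $n^{-1}\max_{t\le n}\big|\sum_{j<t}(\xi_j-\bar\xi)\big|\to0$ in probability.*

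| $\xi_t$ | $\bar\xi$ |
|---|---|
| $\phi_t^2$ | $ad$ |
| $\phi_t^2x_t^2/(1+H_t)$ | $2ad/(3\alpha k)$ |
| $\mathbf 1\{x_t<L\}$ | $1/2$ |
| $D_t$ | $\alpha ad(1-p+k)/2$ |

*Proof.* We first show, with $\lambda=\lceil JR\rceil$ and the supremum taken over initial states of amplitude $R$, that

$$\lim_{J\to\infty}\limsup_{R\to\infty}\,\sup\,\mathbb E\Big|\frac1\lambda\sum_{t<\lambda}\xi_t-\bar\xi\Big|=0.\tag{B.6}$$

The first three sequences are bounded, so Lemma B.2 reduces their averages to those of the reference motion. At a uniform time in a period, $\hat x$ is uniform on $[-1,1]$. Independently, $\phi_0=a$ with probability $d/(a+d)$, and $\phi_0=-d$ otherwise. This gives the first three values.

For $D_t$, call a maximal time interval in which the reference motion has $|\hat x|\ge1/2$ a *passage*. The block contains $2J/P+O(1)$ complete passages, which begin at deterministic times. By Lemmas B.2 and B.4 and the Markov property, their contributions divided by $R$ converge jointly to independent copies of $\alpha(a+d)\mathcal O$. Outside passages, $|y_t|\ge\kappa R^2$ with probability tending to one, and the contribution is negligible. The second moment bound in Lemma B.3 gives uniform integrability.

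There are at most two incomplete passages. Each begins at a time with $\mathbb E|x_t|\le2R$ for large $R$. By Lemma B.3, each contributes at most $CR$ in expectation, with $C$ independent of $J$. The law of large numbers now gives (B.6) with $\bar\xi=(2/P)\alpha(a+d)\mathbb E\mathcal O$, which is the stated value.

Given $\epsilon>0$, choose $J$ and $R_*$ so that the expectation in (B.6) is at most $\epsilon$ for $R\ge R_*$. Divide time into successive blocks. A block that starts at amplitude $R$ has length $\lceil JR\rceil$ if $R\ge R_*$, and length one otherwise. Among the blocks that start before $n$, the longest has expected length $O(\sqrt n)$ by Lemma B.3. Those of the second kind have bounded $\xi_t$, and their expected number is $o(n)$ by Lemma B.1.

The absolute errors of all these blocks thus have expected sum at most $\epsilon n+o(n)$. Since $\xi_t\ge0$, a partial sum lies between its values at the two neighboring block boundaries. Let $\epsilon\to0$. ∎

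### B.2 Proofs

#### B.2.1 Proofs for Section 4

*Proof of Theorem 1.* (i) Fix $L>0$ and an integer $j$. If $A$ is large, then $|x_t|\le L$ and $H_t>A$ force $|y_t|$ to be large. Over the next $j$ steps, $y$ changes by an amount bounded in terms of $L$ and $j$. So $x$ moves in one direction at speed at least $\min\{a,d\}/2$, and at most $C_L$ of these steps have $|x|\le L$, where $C_L$ does not depend on $j$. Cover the times with $|x_t|\le L$ and $H_t>A$ by disjoint windows of this kind. By Lemma B.1, the fraction of time with $|x_t|\le L$ has upper limit at most $C_L/j$. Let $j\to\infty$.

(ii) On the event that $x_t$ is bounded below, (i) implies that $x_t\ge L$ in a fraction of generations tending to one, for every $L$. Since $\Delta z=Sq(x)+\ell$, the strong law gives $\liminf z_t/t\ge\psi(L)>a$ for large $L$. As $x_t\le x_0+at$, we obtain $y_t\to\infty$ and $\Delta x_t\to-d$, a contradiction. Similarly, if $x_t$ is bounded above, then $\limsup z_t/t\le\psi(-L)<-d$ for large $L$. This gives $y_t\to-\infty$ and $\Delta x_t\to a$, again a contradiction.

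Thus $x$ takes upward steps from arbitrarily low values and downward steps from arbitrarily high ones. The former require $y<\phi^{-1}(0)$, and the latter require $y>\phi^{-1}(0)$. Hence $z=x+y$ is also unbounded in both directions.

(iii) By (i) and bounded convergence, a stationary distribution would give mass zero to every strip $|x|\le L$. ∎

*Proof of Theorem 2.* (i) Put $X_n(u)=H_{\lfloor nu\rfloor}/n$. By (B.1), $X_n=H_0/n+A_n+Q_n$, where

$$A_n(u)=\frac1n\sum_{t<\lfloor nu\rfloor}\Big[\Big(1+\frac{\alpha k}2\Big)\phi_t^2+D_t\Big],\qquad Q_n(u)=-\frac\alpha n\sum_{t<\lfloor nu\rfloor}\phi_tx_t(S_t-k).$$

Lemma B.5 gives $A_n(u)\to\mu u$ locally uniformly in probability, with $\mu=ad\,[1+\alpha k+\alpha(1-p)/2]$. The martingale $Q_n$ has predictable quadratic variation

$$\langle Q_n\rangle(u)=\frac{\alpha^2k(1-p)}n\sum_{t<\lfloor nu\rfloor}\frac{\phi_t^2x_t^2}{1+H_t}\cdot\frac{1+H_t}n.$$

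On a bounded time interval, Lemma B.3 shows that the largest summand is bounded in probability. Together with (B.2), it also shows that the largest jumps of $X_n$, $A_n$, and $Q_n$ tend to zero in mean square. Hence $Q_n$ and $X_n$ are tight, with continuous limits. Approximating $X_n$ by step functions and applying the second row of Lemma B.5 gives

$$\langle Q_n\rangle(u)-b\int_0^uX_n(w)\,\mathrm dw\to0,\qquad b=\tfrac23\alpha ad(1-p),$$

locally uniformly in probability.

Processes with vanishing jumps, whose drift and quadratic variation converge in this sense to those of a well-posed diffusion, converge to that diffusion (Ethier and Kurtz, 1986, Theorem 7.4.1). Here the diffusion starts at zero and has drift $\mu$ and variance rate $b|X|$. It is $(b/4)\mathcal B^2$, where $\mathcal B$ has dimension $4\mu/b=\delta$. Part (i) follows from (B.3), since $b/(2\alpha k)=\sigma^2$.

(ii) Let $R^*=\max_{t\le nu}R_t$. The definition of the amplitude gives

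$$\min_{t\le nu}x_t\ge-R^*,\qquad\min_{t\le nu}z_t\ge-R^*-\frac{\alpha k}{2a}(R^*)^2.$$

For the reverse bounds, take a finite grid of points $w\in(0,u)$. Since $\mathcal B_w>0$ almost surely, the amplitude $R$ at time $\lfloor nw\rfloor$ is of order $\sqrt n$ in probability. By Lemma B.2, within the next $PR=o(n)$ steps, $x$ reaches $-(1+o(1))R$ and $z$ reaches $-(1+o(1))\alpha kR^2/(2a)$.

Refining the grid and using the continuity of $\mathcal B$ shows that both displayed bounds are asymptotically exact. The approximation is locally uniform in $u$, because the processes are monotone and the limits are continuous. Finally, $\alpha k\sigma^2/(2a)=\alpha d(1-p)/6$.

(iii) This is the third row of Lemma B.5. ∎

*Proof of Corollary 1.* Take $n=\log(1/\varepsilon)$ in Theorem 2(ii). The Bessel process reaches every positive level and exceeds it immediately. So $T_A/n$ converges, jointly with the running minima, to the first time at which $\alpha d(1-p)\mathcal B_u^2/6=1$. Brownian scaling gives (ii). At that time, $\sigma^2(\mathcal B_u^*)^2=2a/(\alpha k)$, which gives (iii). Part (i) follows from (iii), since $\sqrt n=o(n)$. ∎

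#### B.2.2 Proofs for Section 5

*Proof of Theorem 3.* We always have $-d_0\le\Delta x\le a$. A generation with $S=0$ has $\Delta y\ge\ell-a>0$. Using (1) and (2), choose $L$ so large that:

- $y\le-L$ implies $\Delta x\ge a/2$, and $y\ge L$ implies $\Delta x\le-d/2$;
- $x\ge L$ implies $g_1\ge m$, and hence $\Delta y\ge\ell-a$;
- $x\le-L$ implies $f=0$.

*Reaching a deep decline.* Every path enters $U=\{x\le L,\ y\ge-L\}$. Indeed, while $x\le L$ and $y<-L$, $x$ increases at a positive rate, so the path enters $U$ or $\{x>L\}$. While $x>L$, $y$ increases at a positive rate, which eventually forces $x$ down to $L$ or below. The last of these steps lowers $x$, so it starts from $y>-L$. It also raises $y$, and therefore ends in $U$.

Fix $K\ge L$. From any state in $U$, a run of generations with $S=0$ first raises $y$ above $L$ and then lowers $x$ at a positive rate. A run whose length depends only on $K$ thus leads to $U_K=\{x\le-K,\ y\ge K\}$. So $U_K$ is reached with probability bounded away from zero, uniformly over initial states.

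This has the following consequence. Suppose that an event is invariant under time shifts and has probability bounded away from zero from all states of some $U_K$. Its conditional probability given $\mathcal F_t$ is then bounded away from zero. By Lévy's zero–one law, the event has probability one.

*Part (i).* Take $0<\epsilon<\min\{d_0,d_0-d_A\}$, and choose $K$ so that $\Delta x\le-d_0+\epsilon$ on $U_K$. On this set,

$$\Delta y\ge S\log h_A+(M-S)\log m+d_0-\epsilon.$$

The right sides are independent and identically distributed with positive mean. With positive probability, all their partial sums are nonnegative. The path then stays in $U_K$, with $x_t\to-\infty$ and $y_t\to\infty$. These two limits therefore hold almost surely.

It follows that $\Delta x_t\to-d_0$ and $\Delta z_t=S_t\log h_A+(M-S_t)\log m+o(1)$. The strong law gives the two rates. Since $d_0>\max\{d_A,0\}$, they imply $T_H<T_A$ for small $\varepsilon$.

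*One cycle when $d_A>d_0$.* Call a state with $0\le x\le a$ and $z=-Y$ a *trough of depth $Y$*. We follow the path from a deep trough in two stages.

In the first stage, use the scaling of Lemma B.2 with $R=\sqrt{2aY/(\alpha k)}$. Here $\Delta y=\alpha S\max\{x,0\}+O(1)$, and $f\to\bar f$ as $x\to\infty$. The compactness argument of that lemma gives limits with $\hat y'=\alpha k\max\{\hat x,0\}$. They satisfy $\hat x'=a$ where $\hat y<0$. Where $\hat y>0$, they satisfy $\hat x'\le-d$, with equality if $\hat x>0$. The limit therefore follows the right half of $\Gamma$ and crosses $\hat x=0$. In the original variables, $x$ rises to $(1+o(1))R=o(Y)$. When $x$ first becomes negative, $z=(1+o(1))aY/d$.

For the second stage, start from any state with $x_0<0\le y_0$, and stop at the first return to $x\ge0$. All increments are bounded until then. Divide time and both coordinates by $y_0-x_0$, and let this scale tend to infinity. The limit has $\hat x<0$ at small positive times, since either $\hat x_0<0$ or $\hat y_0>0$. Where $\hat x<0$, we have $f=0$ and $g_1\to h_A$, so (B.4) on this scale gives $\hat z'=-d_A$. Thus $\hat y'\le d_0-d_A<0$, and $\hat y$ passes through zero only once.

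Consequently, $(\hat x,\hat z)$ moves with velocity $(-d_0,-d_A)$ until $\hat z=\hat x$, and then with velocity $(a,-d_A)$ until $\hat x=0$. There $\hat y<0$, so $x$ keeps rising and the stage ends. The final state is a trough of depth

$$(1+o(1))\Big(1+\frac{d_A}a\Big)\Big(|x_0|+\frac{d_0\,y_0}{d_A-d_0}\Big).\tag{B.7}$$

Combining the two stages gives the following. Fix $\epsilon>0$, and start from a trough of sufficiently large depth $Y$. With probability at least $1-Ce^{-\kappa\sqrt Y}$, the path $(x,z)/Y$ follows, within $\epsilon$, the polygon

$$(0,-1)\to(0,a/d)\to(-\theta,-\theta)\to(0,-\rho),\tag{B.8}$$

and ends in another trough. The probability bound comes from (B.4) on the two scales, and $\kappa$ depends on $\epsilon$.

*Part (ii).* Choose $\epsilon$ with $\rho-\epsilon>1$. As long as successive cycles follow (B.8) within $\epsilon$, their depths $Y_j$ grow geometrically, so the failure probabilities are summable. From a sufficiently deep trough, all cycles succeed with probability at least $1/2$. On that event, the Borel–Cantelli lemma, applied to a sequence of tolerances tending to zero, shows that the errors in (B.8) tend to zero. The same holds for the errors in the first stage.

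By (B.7), such a trough is reached with probability at least $1/2$ from every state of $U_K$, if $K$ is large. The zero–one argument now applies. Almost surely, the path eventually consists of cycles that follow (B.8) with vanishing error, with $Y_j\to\infty$ and $Y_{j+1}/Y_j\to\rho$. In each, $x$ reaches a height of order $\sqrt{Y_j}$. This proves (ii).

*Part (iv).* Here $\theta<1$. Put $n=\log(1/\varepsilon)$. If $T_H$ falls in the cycle that starts at depth $Y_j$, then $n\le(\theta+o(1))Y_j<Y_j$ for small $\varepsilon$. AI was therefore already below the floor when that cycle began.

*Part (iii).* Here $1<\theta<\rho$. Fix a small $\epsilon>0$, and let $j$ be large. Before the cycle that starts at depth $Y_j$, neither $x$ nor $z$ has been below $-(1+o(1))Y_j$.

If $(1+\epsilon)Y_j<n<(1-\epsilon)\theta Y_j$, both coordinates first reach $-n$ on the second edge of (B.8). The coordinate $x$ does so earlier, because $\hat z>\hat x$ on that edge except at its end. If $(1+\epsilon)\theta Y_j<n<(1-\epsilon)\rho Y_j$, only $z$ reaches $-n$ during the cycle.

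On the scale $\log n$, the interval $[\log Y_j,\log Y_{j+1}]$ has length $\log\rho+o(1)$. Humans are thus eliminated first on a part of measure $\log\theta+o(1)$, and AI on a part of measure $\log(\rho/\theta)+o(1)$. Averaging over $j$ gives the densities. The same argument gives density zero for $T_H<T_A$ when $\theta=1$. ∎

*Proof of Corollary 2.* By the preceding proof, the density is zero for $\theta\le1$. For $\theta>1$, it equals $\log\theta/[\log\theta+\log(1+d_A/a)]$, which increases strictly to one as $\theta\to\infty$. By (1), $\bar f$ is nondecreasing in $s$. The rates $d_0$ and $d_A$ do not depend on $s$, so $\theta$ is a constant multiple of $1/(f_{\rm req}-\bar f)$. ∎
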